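# Exact Core Clustering of All Ego-nets in Less Than $m^{3/2}$ Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Epasto, Lattanzi, Mirrokni, Sebe, Taei and Verma showed that a clustering algorithm with convex running time $t(\cdot)$ can be run on all the ego-nets of a graph with $m$ edges in time $O(\sqrt m\,t(m)+m^{3/2})$. We lower the factor $\sqrt m$ to $m^{0.406}$, up to logarithms, for every algorithm that can also be implemented with a number of neighborhood sums and threshold operations that is near-linear in the number of nodes. The algorithm may be fully adaptive, and its output is not approximated.

We then show that $k$-core clustering, one of the five methods studied by Epasto et al., has such an implementation. Hence the exact core hierarchies of all the ego-nets of an undirected graph on $n$ nodes can be computed in expected time $\tilde O(m^{1.406})$, and also in expected time $n^{2.625+o(1)}$, with no probability of error. These bounds use fast matrix multiplication and concern sequential time.

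## 1. INTRODUCTION

The ego-net of a user records the links among that user's friends. Clustering every ego-net of a social network is a basic step in friend suggestion [12] and in overlapping community detection [13].

The standard bound for this step is due to Epasto et al. [12, Lemma 1]. They build all the ego-nets by listing triangles and then cluster each one, in total time
$$O\big(\sqrt m\,(t(m)+m)\big).$$
No method that builds the ego-nets can avoid the term $m^{3/2}$, because the ego-nets of a clique have $\Theta(m^{3/2})$ edges in total. Yet the ego-nets of any graph have only $O(m)$ nodes in total, so their clusterings can be far smaller than their edge sets. In this paper we compute such clusterings exactly while building only a few of the ego-nets.

Our first contribution is a faster general framework. We consider *local programs*, which see an ego-net only through weights placed on its nodes. In one step a local program can change a weight, ask for the total weight of the neighbors of a node, or ask to be told when such a total reaches a threshold. Suppose that a task is solved by an ordinary algorithm in time $t(m)\ge m$, and also by a local program that makes at most $Q$ steps over all the ego-nets. We solve it on all the ego-nets, without error, in expected time
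$$\tilde O\big(m^{0.406}\,(t(m)+Q)\big)$$
(Theorem 1). For $Q=\tilde O(m)$, this is the bound of [12] with $m^{0.406}$ in place of $\sqrt m$.

Our second and main contribution concerns cores. We show that a near-linear number of steps suffices to find every core number of an ego-net and the connected components of all its $k$-cores. This gives the following bounds for the exact K-Core clustering of [12] on undirected graphs (Theorem 2).

| Setting | By building the ego-nets | This paper (expected time) |
|---|---|---|
| $m$ edges | $\tilde O(m^{1.5})$ | $\tilde O(m^{1.406})$ |
| $n$ nodes | $\tilde O(n^{3})$ | $n^{2.625+o(1)}$ |
| maximum degree $O(m/n)$ | $\tilde O(m^{1.5})$ | $m^{18/13+o(1)}\le O(m^{1.385})$ |

The last entry equals the Alon–Yuster–Zwick bound [3] for detecting a single triangle. To our knowledge, no bound of the form $O(m^{3/2-\varepsilon})$ or $O(n^{3-\varepsilon})$ was known for the exact cores of all ego-nets.

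Our third contribution is a set of further applications. The friendship scores of all pairs of users under K-Core clustering can be computed in expected time $n^{2.625+o(1)}$. Pivot clusterings, and the strongly connected components of directed ego-nets, can be computed deterministically in time $\tilde O(m^{1.406})$.

The numerical exponents use recent bounds on matrix multiplication [4, 20, 25], but any exponent $\omega<3$ gives a polynomial improvement. Our results are asymptotic. They do not cover arbitrary clustering algorithms, and they do not retain the two-round MapReduce implementation of [12].

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 develops the framework, Section 5 applies it to cores, and Section 6 treats friend suggestion. Section 7 lists open problems, and Appendix A covers other clustering algorithms.

## 2. RELATED WORKS

Ego-net clustering is the first phase of the ego-splitting framework of Epasto, Lattanzi and Paes Leme [13]. Cores and trusses of ego-nets also appear in structural diversity search [15, 16]. The algorithms in these works extract the ego-nets they examine.

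A second line of work makes extraction faster when there are few triangles. Chiba and Nishizeki [10] bound the cost of triangle listing in terms of arboricity. Björklund et al. [6] give output-sensitive bounds, and Bringmann and Gorbachev [7] list $T$ triangles in time $O(m^{1.492}+T^{1+o(1)})$. All of these pay for every triangle, so the worst case remains $m^{3/2}$. Burkhardt, Faber and Harris [8] use matrix multiplication for truss decomposition, truncated at a given level.

On one explicit graph, cores are found in linear time by peeling [19], and their components by merging sets [23]. Esfandiari, Lattanzi and Mirrokni [14] approximate core numbers from a small sketch. Exact cores behave differently. Assadi et al. [5] show that a semi-streaming algorithm needs $\tilde\Omega(n^{1/3})$ passes for them, although an interactive two-party protocol needs only $\tilde O(n)$ bits. This suggests supporting many adaptive steps cheaply, which is our approach.

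Several of our ingredients are borrowed. The split into heavy and light nodes is from [3]. Buffering updates and applying them by a matrix product is familiar from dynamic algorithms [9, 22], and the balance that yields the exponent $(3+\omega)/2$ goes back to Matoušek [18]. Locating a neighbor by binary search is standard for cut queries [21]. Following a counter through geometrically shrinking gaps comes from distributed monitoring [11]. Liu et al. [17] combine sampled degree updates with exact recounts to reduce contention in parallel peeling. What we add is a way to share matrix products among adaptive computations on different ego-nets, and a reduction of exact peeling to a near-linear number of neighborhood sums.

## 3. PRELIMINARIES

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, $m$ edges and no isolated nodes. We write $N(u)$ for the neighbors of $u$, $d(u)$ for its degree and $D$ for the maximum degree. As in [12], $S_u$ is the graph induced by $\{u\}\cup N(u)$ and $Z_u$ is the graph induced by $N(u)$.

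We use a word RAM with $\Theta(\log n)$-bit words, and all integers are bounded by $n^{O(1)}$. The notation $\tilde O$ hides powers of $\log n$. Adjacency lists are sorted and tables are balanced search trees, so an adjacency test or a table access takes time $\tilde O(1)$. An algorithm is *zero-error* if its output is always correct.

**Definition 1 (Core decomposition).** *The $k$-core $K_k$ of a graph $Z$ is the largest set of nodes in which every node has at least $k$ neighbors. The core number of $v$ is the largest $k$ with $v\in K_k$. A core decomposition of $Z$ consists of:*

- *an ordering of the nodes by non-increasing core number;*
- *for each node $v$, its core number, its degree $\deg(v)$ in $Z$, and the number $b(v)$ of its neighbors that precede it;*
- *a spanning forest $F$ of $Z$ such that $F[K_k]$ and $Z[K_k]$ have the same connected components for every $k$.*

A core decomposition describes the whole hierarchy of cores in space linear in the number of nodes.

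Let $\omega$ be the exponent of matrix multiplication. It is known that $\omega\le 9/4$ [20]. We also use the following theorem of [4, 25], as stated in [7, Theorem 2.2]. If $a\ge b\ge c>ab/(a+b)$, then a matrix product with dimensions $N^a,N^b,N^c$, in any order, takes time $N^{\tau+o(1)}$, where
$$\tau=\frac{(ab+ac+bc)^2}{4abc}.$$

Let $M(h,R)\ge h^2+hR$ be a monotone bound on the time to multiply an $h\times h$ integer matrix by an $h\times R$ integer matrix.

**Definition 2 (Admissible exponent).** *A number $\delta\in(0,1/2]$ is admissible if $M(\lceil 2m^{1-\delta}\rceil,\lceil m^\delta\rceil)=O(m^{3\delta})$.*

**Fact 1.** *The number $0.406$ is admissible. So is every $\delta$ with $2/(7-\omega)<\delta\le1/2$.*

*Proof.* For $a=b=0.594$ and $c=0.406$, the theorem above gives $\tau=1.406^2/1.624<1.2173<3\cdot0.406$.

For the second claim, cut the product into $O(m^{2-4\delta})$ square products of side $\lceil m^\delta\rceil$. The time is $m^{2-4\delta+\omega\delta+o(1)}$, and $2-4\delta+\omega\delta<3\delta$. ∎

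For example, the older bound $\omega<2.372$ [2] already makes $0.433$ admissible.

## 4. ALGORITHMS

In this section we define local programs and show how to run one on all the ego-nets together. The difficulty is that each step of a program may depend on all its earlier answers, so its questions cannot be collected in advance. We exploit the fact that the computations on different ego-nets are independent: any of them can be paused until enough others are ready to share a matrix product.

### 4.1 Clustering algorithms as local programs

A *task* specifies the valid outputs for an ego $u$, given $S_u$ and $O(d(u))$ words of optional side information, such as an ordering of $N(u)$.

A *local program* is a deterministic RAM program that receives $u$, the list $N(u)$ and the side information. It learns about the edges of $S_u$ only through the following operations, each of which counts as one step.

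- $\mathrm{New}()$ creates an all-zero integer vector indexed by the nodes of $S_u$.
- $\mathrm{Add}(x,w,a)$ adds the integer $a$ to $x_w$.
- $\mathrm{Sum}(x,v)$ returns the sum of $x_w$ over the neighbors $w$ of $v$ in $S_u$.

The program also has a special vector $z$, initially zero, with two threshold operations.

- $\mathrm{Watch}(v,\theta)$ makes $v$ a *watched* node with threshold $\theta_v=\theta$. It is legal if $v$ is not currently watched and $\theta>\mathrm{Sum}(z,v)$.
- $\mathrm{Raise}(w,a)$ adds an integer $a\ge1$ to $z_w$. It then *reports*, as a sorted list, all watched nodes $v$ with $\mathrm{Sum}(z,v)\ge\theta_v$. These nodes stop being watched.

Only Raise changes $z$. Ordinary RAM instructions also count as steps. A program is *basic* if it uses neither Watch nor Raise. In the proofs we also use basic programs that toss coins.

Sums are enough to find neighbors.

**Fact 2.** *A basic program can maintain any number of sets of nodes of $S_u$, using $\tilde O(1)$ steps to create an empty set, insert a node or delete a node. Within the same bound it can execute $\mathrm{Find}(v,X,Y)$ for sets $Y\subseteq X$, which returns a neighbor of $v$ in $X\setminus Y$ or states that none exists.*

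*Proof.* Fix a balanced binary tree whose leaves are the nodes of $S_u$, and identify each tree node with the set $I$ of leaves below it. Represent $X$ by the indicator vectors $x^{X,I}$ of the sets $X\cap I$. Each vector is created when it is first changed, and a missing vector is treated as zero. An insertion or deletion changes one entry in $O(\log n)$ vectors. Since $Y\subseteq X$,
$$\mathrm{Sum}(x^{X,I},v)-\mathrm{Sum}(x^{Y,I},v)=|N(v)\cap(X\setminus Y)\cap I|.$$
If this number is positive at the root, descend to a leaf through children at which it is positive. ∎

We write $\mathrm{Find}(v,X)$ when $Y=\emptyset$.

### 4.2 Efficient clustering of implicit ego-nets

**Running basic programs together.** Fix integers $\Delta\ge0$ and $B,R\ge1$. Call a node *heavy* if its degree in $G$ exceeds $\Delta$, and *light* otherwise. Let $h$ be the number of heavy nodes, and let $H$ be the adjacency matrix of the graph they induce.

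We extend each vector $x$ of the run on $S_u$ by zeros to all of $V$. Since $S_u$ is an induced subgraph, $\mathrm{Sum}(x,v)=\sum_{w\in N(v)}x_w$, where $N(v)$ is taken in $G$. Thus we never need the edge list of $S_u$.

For each vector we store a table of its entries, a table $y$ indexed by heavy nodes, and a buffer $P$ of recent updates at heavy nodes. Missing table entries are zero. Algorithm 1 gives the operations.

**Algorithm 1** Buffered neighborhood sums

```
Add(x, w, a):
    x[w] ← x[w] + a
    if w is light then
        y[v] ← y[v] + a for every heavy neighbor v of w in G
    else
        append (w, a) to P
        if |P| = B then suspend this run

Sum(x, v):
    if v is light then return the sum of x[w] over w in N(v)
    else return y[v] + (sum of a over (w, a) in P with w in N(v))

Flush:
    form a matrix Y with one column for the full buffer of each
        suspended run; row w holds the total amount buffered at w
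    compute HY
    add each column of HY to the corresponding table y
    empty these buffers and resume the suspended runs
```

**Lemma 1.** *Suppose that a basic program, possibly randomized, makes at most $q_u$ steps on $S_u$. Let $Q=\sum_u q_u$ and $q^*=\max_u q_u$.*

*(a) All but fewer than $R$ of the $n$ runs can be completed in time*
$$\tilde O\Big(m+Q(\Delta+B)+\frac{Q}{BR}\,M(h,R)\Big).$$

*(b) All the runs can be completed in time*
$$\tilde O\Big(m+QB+\frac{q^*}{B}\,M(n,n)\Big).$$

*Proof.* For every vector $x$ and every heavy node $v$ of $G$, Algorithm 1 maintains
$$\sum_{w\in N(v)}x_w\;=\;y_v+\sum_{(w,a)\in P,\ w\in N(v)}a. \tag{1}$$
Indeed, an Add changes both sides equally, and a flush moves the last sum into $y_v$. So every Sum is answered correctly.

Apart from flushes, each step takes time $\tilde O(\Delta+B)$. A flush of at most $R$ buffers takes time $\tilde O(M(h,R))$, including the time to write down $H$ and update the tables. It also takes time $\tilde O(1)$ per buffered pair, which we charge to the Add that created the pair.

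For (a), repeatedly advance any run that is neither finished nor suspended, and flush whenever exactly $R$ runs are suspended. Stop when no run can advance. At that point fewer than $R$ runs are unfinished. Each flush consumes $BR$ buffered pairs, so there are at most $Q/(BR)$ flushes.

For (b), take $\Delta=0$, and flush whenever there are unfinished runs and all of them are suspended. A run that takes part in the last flush took part in every earlier one, and it supplied $B$ new pairs each time. So there are at most $q^*/B$ flushes, each with at most $n$ columns. ∎

**Removing the threshold operations.** Define the *gap* of a watched node as $g(v)=\theta_v-\mathrm{Sum}(z,v)$. Checking every watched neighbor of $w$ after $\mathrm{Raise}(w,a)$ would cost one step per edge. Instead we check a node at a rate inversely proportional to its last known gap. As the gap closes, the checks become more frequent and finally certain, so we catch the exact moment at which the threshold is reached.

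Consider a program with at most $q$ steps. Let $U=n^{O(1)}$ bound its thresholds, and put $J=\lfloor\log_2U\rfloor$ and $\lambda=\lceil2\ln(2q)\rceil$. We keep the watched nodes in sets $L_0,\dots,L_J$, called *levels*, using Fact 2. A Watch inserts $v$ into level $\lfloor\log_2g(v)\rfloor$. A Raise is implemented by Algorithm 2.

**Algorithm 2** Raise(w, a) from neighborhood sums

```
Add(z, w, a);  T ← empty list
for j = 0, ..., J do
    select level j, independently, with probability min(1, λa/2^j)
    if level j is selected then
        while Find(w, L_j) returns a node v do
            move v from L_j to T            {v is "inspected"}
for v in T, in sorted order, do
    if g(v) ≤ 0 then report v
    else insert v into level ⌊log₂ g(v)⌋
```

**Lemma 2.** *A local program with a known bound $q\le n^{O(1)}$ on its number of steps can be turned into a randomized basic program that always stops within $\tilde O(q)$ steps. The new program either returns the original output or declares failure. It declares failure with probability at most $n^{-2}$.*

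*Proof.* Algorithm 2 never reports a node with positive gap. So its first mistake, if there is one, is an *omission*: a node whose gap has become non-positive is not reported.

The true execution of the local program is a fixed sequence of operations. Draw in advance the independent selections for each Raise in this sequence. The simulation follows the sequence up to and including the Raise at which the first omission occurs. We analyze this part of the simulation.

Fix one Watch of a node $v$ in the true execution. Let $a_1,\dots,a_r$ be the amounts of the Raises at neighbors of $v$ from then until $v$ is reported or the program ends. Let $g_0$ be the initial gap, let $g_s=g_{s-1}-a_s$, and let $j_s=\lfloor\log_2g_s\rfloor$ whenever $g_s\ge1$. None of these numbers depends on the coins.

*Probability of an omission.* Suppose that the first omission concerns this Watch, so that $g_r\le0$. Let $s<r$ be the last index at which $v$ was inspected, with $s=0$ if there was none. Then level $j_s$ was not selected in any of the Raises $s+1,\dots,r$, although
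$$a_{s+1}+\dots+a_r\ge g_s\ge2^{j_s}.$$
For a fixed $s$, this has probability zero if one of the selection probabilities is $1$. Otherwise it has probability
$$\prod_{i=s+1}^r\big(1-\lambda a_i/2^{j_s}\big)\le e^{-\lambda}.$$
There are at most $q$ Watches and at most $q$ values of $s$ for each. So an omission occurs with probability at most $q^2e^{-\lambda}\le1/4$.

*Number of inspections.* Gaps never increase. Hence, for the fixed Watch, at most $J+1$ inspections report $v$ or move it to a lower level.

Any other inspection, say at Raise $s$, takes $v$ from a level $j$ and returns it there. The level of $v$ just before this Raise is at least $j_{s-1}$, and $j_{s-1}\ge j_s=j$. Hence $j_{s-1}=j_s=j$. For a fixed $j$, the indices $s$ with this property are consecutive. Their amounts sum to less than $2^j$, because the gap stays in $[2^j,2^{j+1})$. So level $j$ is selected at most $\lambda$ times in expectation at these indices.

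Summing over levels and Watches, the expected number of inspections is at most $\mu=q(J+1)(\lambda+1)$. By Markov's inequality, it exceeds $4\mu$ with probability at most $1/4$.

*Detecting mistakes.* We abort an attempt in any of four cases:

1. The number of inspections exceeds $4\mu$.
2. The simulated program exceeds $q$ steps or tries an illegal operation.
3. A node $v$ inspected during $\mathrm{Raise}(w,a)$ has $g(v)+a\le0$.
4. When the program ends, some node that is still watched has $g(v)\le0$.

By Fact 2, an attempt takes $\tilde O(q)$ steps. In case 3, $v$ is a neighbor of $w$, so $g(v)+a$ is its gap before the current Raise.

An omitted node stays watched and keeps a non-positive gap. Unless the attempt aborts earlier, it triggers case 3 at its next inspection, or case 4 if there is no such inspection. Therefore an attempt that does not abort is correct.

Conversely, cases 2–4 cannot occur without an omission. So an attempt aborts with probability at most $1/2$. We make up to $\lceil2\log_2n\rceil$ independent attempts with fresh vectors, and declare failure if all of them abort. ∎

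The two lemmas give our general bound.

**Theorem 1.** *Suppose that a task is solved by a local program that makes at most $q_u$ steps on $S_u$, for known bounds $d(u)\le q_u\le n^{O(1)}$. Let $Q=\sum_uq_u$ and $q^*=\max_uq_u$.*

*(a) Suppose that an ordinary deterministic algorithm also solves the task, in time $t(m)\ge m$ on explicit ego-nets with at most $m$ edges. Then for every admissible $\delta$, in particular for $\delta=0.406$, a zero-error algorithm solves it on all the ego-nets in expected time*
$$\tilde O\big(m^{\delta}\,(t(m)+Q)\big).$$

*(b) A zero-error algorithm solves the task on all the ego-nets in expected time $q^*\,n^{(\omega+1)/2+o(1)}$.*

*If the local program is basic, both algorithms are deterministic.*

*Proof.* If the program is not basic, apply Lemma 2. This multiplies each $q_u$ by $\tilde O(1)$.

For (a), use Lemma 1(a) with $\Delta=B=R=\lceil m^\delta\rceil$. Then $h\le2m^{1-\delta}$, so $M(h,R)=O(m^{3\delta})$ and the time is $\tilde O(m+Qm^\delta)$. For each of the fewer than $R$ unfinished runs, build the ego-net in time $O(m)$ and apply the ordinary algorithm. This adds $O(m^\delta t(m))$.

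For (b), use Lemma 1(b) with $B=\lceil n^{(\omega-1)/2}\rceil$, and note that $m\le Q\le nq^*$.

In both cases, the probability that some run declares failure is at most $n\cdot n^{-2}\le1/2$. If this happens we start again, which at most doubles the expected time. ∎

## 5. EXACT CORES OF ALL EGO-NETS

We now write core decomposition as a local program. Peeling keeps a counter $k$ and removes a node once it has at most $k$ remaining neighbors. For a node $v$ of $Z_u$, this condition reads
$$k+\#\{\text{peeled neighbors of }v\}\ \ge\ \deg(v). \tag{2}$$
The ego $u$ is adjacent to every node of $Z_u$. So if we put weight $k$ on the ego and weight $1$ on each peeled node, the left side of (2) is a neighborhood sum in $S_u$. A single Watch per node then serves all values of $k$ (see Algorithm 3).

**Algorithm 3** Peeling $Z_u$ as a local program

```
x ← indicator vector of N(u)
for v in N(u) do
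    deg(v) ← Sum(x, v)
    if deg(v) = 0 then enqueue v else Watch(v, deg(v))
k ← 0
while some node of N(u) is not peeled do
    if the queue is not empty then
        dequeue a node v, mark it peeled, and set c(v) ← k
        enqueue the nodes reported by Raise(v, 1)
    else
        k ← k + 1
        enqueue the nodes reported by Raise(u, 1)
```

**Fact 3.** *Algorithm 3 makes $O(d(u))$ steps, and $c(v)$ is the core number of $v$ in $Z_u$.*

*Proof.* After each iteration, $\mathrm{Sum}(z,v)$ equals the left side of (2). So $v$ is enqueued exactly once, as soon as it has at most $k$ unpeeled neighbors, and this condition stays true afterwards. All nodes have been enqueued by the time $k=d(u)-1$. Thus there are fewer than $2d(u)$ iterations and $O(d(u))$ steps.

Fix $i\ge1$ and let $C_i=\{v:c(v)\ge i\}$. If $C_i$ is non-empty, it is the set of unpeeled nodes at the moment the counter moves from $i-1$ to $i$. The queue is empty just before this move, so each node of $C_i$ has at least $i$ neighbors in $C_i$. Hence $C_i\subseteq K_i$.

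Conversely, the first node of $K_i$ to be peeled has at least $i$ unpeeled neighbors at that time. So the counter is already at least $i$, and $K_i\subseteq C_i$. ∎

**Lemma 3.** *A local program computes a core decomposition of $Z_u$ in $\tilde O(d(u))$ steps.*

*Proof.* Run Algorithm 3 and reverse the peeling order. By Fact 3, this orders the nodes by non-increasing core number.

Insert the nodes in this order into a set $X$, and grow a forest $F$ on $X$. Keep $X$ and the node set of each tree as in Fact 2, and let $C(v)$ be the tree containing $v$. To insert $v$, first obtain $b(v)=|N(v)\cap X|$ by one Sum. Add $v$ to $X$ as a new tree. Then, as long as $\mathrm{Find}(v,X,C(v))$ returns a node $w$, add the edge $vw$ to $F$ and merge the two trees, moving the nodes of the smaller set into the larger.

This joins $v$ to exactly the trees that contain a neighbor of $v$. By induction, after each insertion the trees of $F$ are the components of $Z_u[X]$. Each core $K_k$ equals $X$ at some moment, and every edge added later has an endpoint outside $K_k$. So the final forest satisfies Definition 1.

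There are at most $2d(u)$ calls to Find. A node moves at most $\log_2d(u)$ times, since its tree at least doubles with each move. The total is $\tilde O(d(u))$ steps. ∎

The K-Core clustering of [12, Appendix A] has constant parameters $\alpha>0$, $\gamma>1$ and $\beta\ge0$. It collects the connected components of the $k$-cores for $k=\alpha,\alpha\gamma,\alpha\gamma^2,\dots$, and then merges clusters whose Jaccard coefficient exceeds $\beta$.

**Fact 4.** *From a core decomposition of $Z_u$, one obtains in time $\tilde O(d(u))$ its K-Core clustering and the exact density and conductance of every cluster.*

*Proof.* There are $O(\log n)$ relevant values of $k$, and for each we read the components from $F[K_k]$. Any two of the resulting clusters are nested or disjoint. So merging two overlapping clusters leaves the larger one, and each cluster needs to be compared only with its $O(\log n)$ supersets.

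Let $C$ be a component of a core. Every neighbor of $v\in C$ that precedes $v$ lies in the same core, and hence in $C$. So $C$ has $\sum_{v\in C}b(v)$ internal edges and volume $\sum_{v\in C}\deg(v)$. Together with $|C|$, these determine its density and its conductance in $Z_u$. ∎

We can now prove the main result.

**Theorem 2.** *For every simple undirected graph without isolated nodes, a zero-error algorithm computes a core decomposition and the K-Core clustering of every $Z_u$ within each of the following expected times:*

*(a) $\tilde O(m^{1.406})$;*

*(b) $D\,n^{(\omega+1)/2+o(1)}$, which is at most $n^{(3+\omega)/2+o(1)}\le n^{2.625+o(1)}$;*

*(c) $m^{2\omega/(\omega+1)+o(1)}\le m^{18/13+o(1)}$, provided that $D=O(m/n)$.*

*Proof.* On an explicit graph, the peeling and merging of Lemma 3 take near-linear time by scanning adjacency lists, so $t(m)=\tilde O(m)$. Lemma 3 gives $Q=\tilde O(m)$ and $q^*=\tilde O(D)$. Parts (a) and (b) now follow from Theorem 1 and Fact 4.

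For (c), suppose first that $D\le m^{(\omega-1)/(\omega+1)}$. Then we build and process all the ego-nets explicitly, in time $\tilde O(mD)$. Otherwise $n=O(m/D)=O(m^{2/(\omega+1)})$, and the bound in (b) is
$$(Dn)\,n^{(\omega-1)/2+o(1)}\le m^{1+(\omega-1)/(\omega+1)+o(1)}.\qquad ∎$$

Note that $G$ has a triangle if and only if some node has a positive core number in some $Z_u$. So an exponent below $2\omega/(\omega+1)$ in part (a) would improve the triangle detection bound of [3].

## 6. FRIEND SUGGESTION VIA EGO-NET CORES

The ego-network friendship score $W(v,w)$ of [12] is the number of egos $u$ such that $v$ and $w$ share a cluster of $Z_u$. Enumerating the pairs in every cluster can take time $\Theta(n^3)$, which would cancel our gain on dense graphs. Matoušek's split into small and large sets [18] avoids this.

**Corollary 1.** *For K-Core clustering of an undirected graph, a zero-error algorithm computes $W(v,w)$ for all pairs of distinct nodes in expected time $n^{(3+\omega)/2+o(1)}\le n^{2.625+o(1)}$.*

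*Proof.* Apply Theorem 2(b) and keep the maximal clusters of each ego-net. Those of one ego-net are disjoint. So the kept clusters have total size at most $n^2$, and $W(v,w)$ is the number of them that contain both $v$ and $w$.

Let $B=n^{(\omega-1)/2}$. Enumerating the pairs in the clusters of size at most $B$ takes time $O(n^2B)$. There are at most $n^2/B$ larger clusters. If $A$ is their node-by-cluster incidence matrix, they contribute $AA^{\mathsf T}$, which takes $O(n/B)$ square products of side $n$. Both costs are within the stated bound. ∎

## 7. CONCLUSIONS AND FUTURE WORKS

We have shown that the exact core hierarchies of all the ego-nets can be found polynomially faster, in the worst case, than the ego-nets can be written down. The same holds for every task that has both a near-linear ordinary algorithm and a local program with $\tilde O(d(u))$ steps.

Several questions remain. For general graphs there is a gap between our exponent $1.406$ and the triangle detection exponent $18/13\approx1.385$. Randomness enters only through Lemma 2, and we do not know whether the same bounds for cores hold deterministically. Finally, we prove no improved bound for the label propagation or PageRank methods of [12].

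## 8. REFERENCES

[1] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. J. ACM, 2008.

[2] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In SODA, 2025.

[3] N. Alon, R. Yuster, and U. Zwick. Finding and counting given length cycles. Algorithmica, 1997.

[4] A. Amanov, M. van den Berg, and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

[5] S. Assadi, P. Ghosh, B. Loff, P. Mittal, and S. Mukhopadhyay. Polynomial pass semi-streaming lower bounds for k-cores and degeneracy. arXiv:2405.14835, 2024.

[6] A. Björklund, R. Pagh, V. Vassilevska Williams, and U. Zwick. Listing triangles. In ICALP, 2014.

[7] K. Bringmann and E. Gorbachev. Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.

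[8] P. Burkhardt, V. Faber, and D. G. Harris. Bounds and algorithms for graph trusses. arXiv:1806.05523, 2018.

[9] T. M. Chan. Dynamic subgraph connectivity with geometric applications. SIAM J. Comput., 2006.

[10] N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. SIAM J. Comput., 1985.

[11] G. Cormode, S. Muthukrishnan, and K. Yi. Algorithms for distributed functional monitoring. In SODA, 2008.

[12] A. Epasto, S. Lattanzi, V. Mirrokni, I. O. Sebe, A. Taei, and S. Verma. Ego-net community mining applied to friend suggestion. PVLDB, 9(4), 2015.

[13] A. Epasto, S. Lattanzi, and R. Paes Leme. Ego-splitting framework: from non-overlapping to overlapping clusters. In KDD, 2017.

[14] H. Esfandiari, S. Lattanzi, and V. Mirrokni. Parallel and streaming algorithms for k-core decomposition. In ICML, 2018.

[15] J. Huang, X. Huang, and J. Xu. Truss-based structural diversity search in large graphs. arXiv:2007.05437, 2020.

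[16] X. Huang, H. Cheng, R.-H. Li, L. Qin, and J. X. Yu. Top-k structural diversity search in large networks. VLDB Journal, 2015.

[17] Y. Liu, X. Dong, Y. Gu, and Y. Sun. Parallel k-core decomposition: theory and practice. arXiv:2502.08042, 2025.

[18] J. Matoušek. Computing dominances in $E^n$. Information Processing Letters, 1991.

[19] D. W. Matula and L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. J. ACM, 1983.

[20] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[21] A. Rubinstein, T. Schramm, and S. M. Weinberg. Computing exact minimum cuts without knowing the graph. In ITCS, 2018.

[22] P. Sankowski. Dynamic transitive closure via dynamic matrix inverse. In FOCS, 2004.

[23] A. E. Sarıyüce and A. Pınar. Fast hierarchy construction for dense subgraphs. arXiv:1610.01961, 2016.

[24] M. Sharir. A strong-connectivity algorithm and its applications in data flow analysis. Computers & Mathematics with Applications, 1981.

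[25] P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

## APPENDIX

## A. FURTHER CLUSTERING ALGORITHMS

Each task below has a linear-time ordinary algorithm and a local program with $\tilde O(d(u))$ steps. By Theorem 1, it can be solved on all the ego-nets in time $\tilde O(m^{1.406})$, and also in time $n^{2.625+o(1)}$.

**Pivot clustering [1].** Given an ordering of $N(u)$, this method repeatedly takes the first unclustered node and forms a cluster from it and its unclustered neighbors. Keep the unclustered nodes in a set as in Fact 2. Each Find either removes a node from this set or closes a cluster, so there are at most $2d(u)$ calls. The program is basic, so the bounds are deterministic.

**Threshold cascades.** Here each ego supplies seed nodes and a positive integer threshold for every other node of $Z_u$. Starting from the seeds, a node joins the community once the number of its neighbors in the community reaches its threshold. Watch every node that is not a seed, and call $\mathrm{Raise}(v,1)$ once for each seed and each reported node. This takes $O(d(u))$ steps. The resulting algorithms are zero-error, and the bounds hold in expectation.

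**Strongly connected components.** Let $G$ be directed. As in [12], $Z_u$ is now induced by the out-neighbors of $u$, and $d(v)$ is the total degree. We give basic programs two versions of Sum, one over out-neighbors and one over in-neighbors.

In Algorithm 1 we keep two tables $y^+$ and $y^-$, which satisfy (1) for out-neighbors and in-neighbors respectively. An Add at a light node updates $y^+$ at its heavy in-neighbors and $y^-$ at its heavy out-neighbors. A flush computes both $HY$ and $H^{\mathsf T}Y$. The costs change by a constant factor, so Fact 2, Lemma 1 and Theorem 1 remain valid for basic programs.

To run a depth-first search, keep the unvisited nodes in a set. Each Find from the current node either discovers a new node or finishes the current one, so there are at most $2d(u)$ calls. One search of $Z_u$, followed by a search of its reverse with roots taken in decreasing order of finishing time, gives the strongly connected components [24]. These bounds are deterministic.
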